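\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gT}{\mathfrak{T}}
\newcommand{\gR}{\mathfrak{R}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\dist}{dist}

\newcounter{para}[section]
\newcommand{\runin}[1]{\par\medskip\noindent\stepcounter{para}%
\textbf{\arabic{section}.\arabic{para}~~#1.}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Attainable sets and the degree of contact:\\
a short proof of Gichev's halfspace theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=\R\ltimes N$, where $N$ is a simply connected nilpotent Lie group of
step $d>1$ with Lie algebra $\cN$, and let $C$ be a closed convex generating
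cone on one side of $\cN$ in the Lie algebra of $G$. Suppose that, at a point
$p$ of the $d$-th term of the lower central series of $\cN$, the cone has
contact of degree greater than $d/(d-1)$ with a complement to $[\cN,\cN]$, and
that some interior vector of $C$ commutes with $p$ and preserves this
complement. Gichev proved that the attainable set is then a halfspace of $G$.
We give a short self-contained proof by writing down an admissible curve to each
point of the open halfspace. A separate argument removes the conditions on the
interior vector and allows $p$ to lie in the $k$-th term, $2\le k\le d$, if the
degree of contact is greater than $k/(k-1)$.
\end{abstract}

\section{Introduction}

Let $G$ be a Lie group with identity $e$, and let $C$ be a closed convex cone in
its Lie algebra $\cG$. By the \emph{velocity} $\dot\gamma(t)\in\cG$ of a curve
$\gamma$ in $G$ we mean the left translate of $\gamma'(t)$ to $e$. We write
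$\gT(C)$ for the class of piecewise smooth curves whose velocities, including
the one-sided ones at corners, lie in $C$. The points that such curves reach
from $e$ form a semigroup, and its closure $\gR(C)$ is the \emph{attainable
set}. The cone is \emph{generating} if $\Int C\ne\varnothing$.

If $G$ is nilpotent and simply connected and $C$ is generating, then
$\gR(C)=G$ exactly when $\Int C$ meets $[\cG,\cG]$; this is a theorem of
Hilgert, Hofmann, and Lawson \cite{HHL}. When only the boundary of $C$ meets
$[\cG,\cG]$, the attainable set lies in a halfspace, and one may ask whether it
fills this halfspace. Gichev, who had used the degree of contact to study
invariant cones in \cite{Gi95}, gave a sufficient condition in these terms in
\cite{Gi00}. It applies to semidirect products of $\R$ and a nilpotent group
$N$, and is stated below as Theorem~\ref{main}.

The proof in \cite{Gi00}, the only earlier one known to us, estimates high
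powers of small Carnot--Carath\'eodory balls. It uses the asymptotic group of
$N$ and its limit metric, the equivalence of inner metrics at large distances, a
description of balls as unions of product sets, inclusions for powers of sets in
the semidirect product, and a lemma on contact quoted from \cite{Gi95}. We
replace this by one formula. In the notation of Theorem~\ref{main}, the point
$n\exp v$, $n\in N$, is reached by the curve
$$\beta(t)=\gamma(t)\exp\bigl(t(s^dp+v)\bigr),\qquad 0\le t\le1,$$
where $s$ is large and $\gamma$ goes from $e$ to $n\exp(-s^dp)$ with velocity of
size $O(s)$ in $\cN_1$. Group commutators provide $\gamma$, and the contact
condition puts the velocity of $\beta$ in $C$. The proof needs no metric on the
group, no gradation, and no approximation of curves.

The observation that explains the exponent $d/(d-1)$, namely that $s^dp$ can be
cancelled by a path of length $O(s)$, is Gichev's, and Lemma~\ref{cone} is a
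rescaled form of \cite[Lemma~5]{Gi00}, proved here in a few lines.
Lemma~\ref{word} is the classical commutator construction behind the
Chow--Rashevskii and ball-box theorems (see \cite{Gr}). Factoring out the flow of
a drift is also a standard device \cite{AS}; Prandi \cite{Pr} uses it for
ball-box estimates in control-affine systems. Our contribution is to apply it to
the large drift $s^dp+v$, which makes the rest of the original argument
unnecessary.

The proof occupies Sections 3 and 4. Section 5, which is not needed for it,
shows that the conditions on $v$ can be dropped and that $d$ can be replaced by
any $k$ with $2\le k\le d$, both in the position of $p$ and in the exponent.

\section{Preliminaries and statement of the result}

\runin{Nilpotent groups}
Let $N$ be a simply connected nilpotent Lie group with Lie algebra $\cN$. Put
$\cN^1=\cN$ and $\cN^{k+1}=[\cN,\cN^k]$, and let $d$ be the step, so that
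$\cN^d\ne\{0\}=\cN^{d+1}$. Recall that $[\cN^i,\cN^j]\subseteq\cN^{i+j}$. We
identify $N$ with $\cN$ by the exponential map; thus $x^{-1}=-x$. For
$x\in\cN^i$ and $y\in\cN^j$, the Campbell--Hausdorff formula gives the following
congruences of vectors:
\begin{align}
xy&\equiv x+y \pmod{\cN^{i+j}},\label{sum}\\
xyx^{-1}y^{-1}&\equiv[x,y] \pmod{\cN^{i+j+1}}.\label{comm}
\end{align}
Throughout, $\cN_1$ is a linear subspace with $\cN=\cN_1\oplus\cN^2$.

\runin{Halfspaces and curves}
Let $G=\R\ltimes N$, and let $\chi:G\to\R$ be the projection, whose kernel is
$N$. Put
$$G^+=\{g\in G:\chi(g)\ge0\},\qquad\cG^+=\{\xi\in\cG:d_e\chi(\xi)\ge0\}.$$
If $C\subseteq\cG^+$, then $\chi$ does not decrease along curves of $\gT(C)$.
Hence $\gR(C)\subseteq G^+$. Note also that $d_e\chi$ is positive on $\Int C$.

For a curve $\gamma$ in $G$ and $\xi\in\cG$, the Leibniz rule gives
\begin{equation}\label{prod}
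\beta(t)=\gamma(t)\exp(t\xi)\quad\Longrightarrow\quad
\dot\beta(t)=\xi+e^{-t\ad\xi}\,\dot\gamma(t).
\end{equation}

\runin{Degree of contact}
Fix a euclidean norm $|\cdot|$ on $\cG$. For $p\in C$, the notation
$\cont(C,\cN_1,p)>a$ means, as in \cite{Gi00}, that
$$\dist(C,p+y)=o(|y|^a)\qquad\text{as } y\to0 \text{ in }\cN_1.$$

\runin{Statement of the main result}
The following is \cite[Theorem~1]{Gi00}, with the last sentence added.

\begin{theorem}\label{main}
Let $d>1$, let $C\subseteq\cG^+$ be a closed convex generating cone, and let
$p\in\partial C\cap\cN^d$. Assume that some $v\in\Int C$ satisfies $[v,p]=0$ and
$[v,\cN_1]\subseteq\cN_1$, and that
$$\cont(C,\cN_1,p)>\frac d{d-1}.$$
Then $\gR(C)=G^+$. Moreover, every $g\in G$ with $\chi(g)>0$ is the endpoint of
a curve in $\gT(C)$ starting at $e$.
\end{theorem}

\section{A quantitative version of Chow's theorem}

This section concerns only $N$ and $\cN_1$. By a \emph{word} we mean a map
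$\R\to N$ of the form
$$w(s)=(sx_1)(sx_2)\cdots(sx_m),$$
where $x_1,\dots,x_m\in\cN_1$ do not depend on $s$. Pointwise products and
inverses of words are words.

\begin{lemma}\label{word}
If $1\le k\le d$ and $z\in\cN^k$, then there is a word $w$ such that
$w(s)\equiv s^kz\pmod{\cN^{k+1}}$ for all $s\in\R$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, take $w(s)=sx$, where $x$ is the
$\cN_1$-component of $z$. Let $k>1$. Modulo $\cN^{k+1}$, the vector $z$ is a sum
of brackets $[x,y]$ with $x\in\cN_1$ and $y\in\cN^{k-1}$. By \eqref{sum}, a
product of words for the summands is a word for the sum, so we may assume that
$z=[x,y]$. Choose a word $u$ with $u(s)\equiv s^{k-1}y\pmod{\cN^k}$. By
\eqref{comm},
\[
(sx)\,u(s)\,(sx)^{-1}u(s)^{-1}\equiv[sx,u(s)]\equiv s^k[x,y]
\pmod{\cN^{k+1}}.\qedhere
\]
\end{proof}

\begin{corollary}\label{path}
Every $n\in N$ is a product of elements of $\cN_1$. If also $p\in\cN^d$, then
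there is $K>0$ such that, for each $s\ge1$, some piecewise smooth curve
$\gamma:[0,1]\to N$ joins $e$ to $n\exp(-s^dp)$ and satisfies
$\dot\gamma(t)\in\cN_1$ and $|\dot\gamma(t)|\le Ks$ for all $t$.
\end{corollary}

\begin{proof}
The products of elements of $\cN_1$ form a subgroup $H$. For $z$ and $w$ as in
the lemma, $w(1)^{-1}z\in\cN^{k+1}$ by \eqref{sum}. Thus
$\cN^k\subseteq H\cN^{k+1}$ for $k=1,\dots,d$, and so $H=N$.

For $k=d$ the congruence in the lemma is an equality. Taking $z=-p$, we get
$$n\exp(-s^dp)=y_1\cdots y_l\,(sx_1)\cdots(sx_m),$$
with $y_i,x_j\in\cN_1$ independent of $s$. Let $\gamma$ run through the
corresponding one-parameter arcs in turn, spending time $1/(l+m)$ on each. Its
velocities are $(l+m)y_i$ and $(l+m)sx_j$.
\end{proof}

\section{Attainable sets}

\begin{lemma}\label{cone}
Let $C$ be a convex cone, $p\in C$, $v\in\Int C$, $k>1$, and $K>0$. Assume that
$\cont(C,\cN_1,p)>k/(k-1)$. Then, for all sufficiently large $s$,
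$$s^kp+v+y\in C\qquad\text{whenever } y\in\cN_1,\ |y|\le Ks.$$
\end{lemma}

\begin{proof}
We have $|s^{-k}y|\le Ks^{1-k}\to0$ as $s\to\infty$. Hence, uniformly in $y$,
$$\dist(C,s^kp+y)=s^k\dist(C,p+s^{-k}y)
=s^k\,o\bigl((s^{1-k})^{k/(k-1)}\bigr)=o(1).$$
So $s^kp+y=c+r$, where $c\in C$ and $r\to0$ uniformly in $y$. For large $s$ we
have $v+r\in C$, and therefore $c+(v+r)\in C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $\gR(C)$ is closed and lies in $G^+$, it suffices to prove the last
assertion. Let $\chi(g)>0$. Replacing $v$ by a positive multiple, we may assume
that $\chi(\exp v)=\chi(g)$, that is, $g=n\exp v$ with $n\in N$. For $s\ge1$,
take $\gamma$ from Corollary~\ref{path} and put
$$\beta(t)=\gamma(t)\exp\bigl(t(s^dp+v)\bigr),\qquad 0\le t\le1.$$
Then $\beta(0)=e$ and, because $[v,p]=0$,
$$\beta(1)=n\exp(-s^dp)\exp(s^dp+v)=g.$$
As $p$ is central in $\cN$, the operators $\ad(s^dp+v)$ and $\ad v$ agree on
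the ideal $\cN$. So \eqref{prod} gives
$$\dot\beta(t)=s^dp+v+e^{-t\ad v}\,\dot\gamma(t).$$
The last term lies in $\cN_1$, since $\ad v$ preserves $\cN_1$. Its norm is at
most $e^{\|\ad v\|}Ks$, with $K$ independent of $s$. By Lemma~\ref{cone} with
$k=d$, we have $\beta\in\gT(C)$ as soon as $s$ is large enough.
\end{proof}

\section{Weaker assumptions}

The same curves work more generally if $\gamma$ is found by the implicit
function theorem. We use the standard method of perturbing a normally reachable
point, as in Sussmann \cite{Su} and Prandi \cite[Lemma~3.13]{Pr}.

\begin{theorem}\label{general}
Let $C\subseteq\cG^+$ be a closed convex generating cone, $2\le k\le d$, and
$p\in C\cap\cN^k$. If $\cont(C,\cN_1,p)>k/(k-1)$ for some complement $\cN_1$ to
$\cN^2$ in $\cN$, then both conclusions of Theorem~\ref{main} hold.
\end{theorem}

\begin{proof}
Fix any $v\in\Int C$. Choose complements $\cN_j$ to $\cN^{j+1}$ in $\cN^j$ for
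$j\ge2$, and let $\delta_\sigma$ act on $\cN_j$, $j\ge1$, as multiplication by
$\sigma^j$. For $\sigma\ne0$ define, on $\cN$,
$$[x,y]_\sigma=\delta_\sigma[\delta_\sigma^{-1}x,\delta_\sigma^{-1}y],\qquad
D_\sigma=\delta_\sigma(\ad v)\delta_\sigma^{-1},\qquad
p_\sigma=\sigma^{-k}\delta_\sigma p.$$
These are polynomials in $\sigma$, because $[\cN^i,\cN^j]\subseteq\cN^{i+j}$,
$[v,\cN^j]\subseteq\cN^j$, and $p\in\cN^k$. Hence they extend to $\sigma=0$. Let
$N_\sigma$ be $\cN$ with the Campbell--Hausdorff product of
$[\cdot,\cdot]_\sigma$. For $\sigma\ne0$, the map $\delta_\sigma:N\to N_\sigma$
is an isomorphism. The Lie algebra of $N_0$ is the graded algebra associated
with the lower central series of $\cN$, and $\cN_1$ is a complement to its
commutator subalgebra.

By Corollary~\ref{path}, the images of the product maps
$\Pi_l:(\cN_1)^l\to N_0$, $l\ge1$, cover $N_0$. By Sard's theorem, some $\Pi_l$
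is a submersion at some point $(x_1,\dots,x_l)$. Put $m=2l$. Then $\Pi_m$ is a
submersion at $\xi^0=(x_1,\dots,x_l,-x_l,\dots,-x_1)$, and $\Pi_m(\xi^0)=0$.

For $\xi\in(\cN_1)^m$ and real $\sigma,\ep,\tau$, let $h:[0,m]\to N_\sigma$ be
the curve with
$$h(0)=0,\qquad\dot h(t)=e^{t\tau D_\sigma}(\xi_i+\ep p_\sigma)
\quad\text{for } i-1\le t\le i.$$
The endpoint $h(m)$ is a smooth function of $(\xi,\sigma,\ep,\tau)$, equal to
$\Pi_m(\xi)$ when $\sigma=\ep=\tau=0$. By the implicit function theorem, we can
fix $\ep>0$ so that the equation $h(m)=z$ has a solution $\xi$ with
$\max_i|\xi_i-\xi^0_i|\le1$ whenever $|\sigma|,|\tau|,|z|\le\ep$.

Let $\chi(g)>0$. Write $g=n\exp(m\tau v)\exp(rv)$ with $n\in N$,
$0<\tau\le\ep$, and $r\ge0$. For large $s$, solve $h(m)=z$ with $\sigma=1/s$ and
$z=\delta_\sigma n$. The curve $\gamma=\delta_\sigma^{-1}h$ joins $e$ to $n$ in
$N$ and has velocity $e^{t\tau\ad v}(s\xi_i+\ep s^kp)$ on $[i-1,i]$. By
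\eqref{prod}, the curve $\gamma(t)\exp(t\tau v)$ has velocities
$$\ep s^kp+\tau v+s\xi_i,\qquad i=1,\dots,m.$$
The $\xi_i$ are bounded independently of $s$. So Lemma~\ref{cone}, applied to
$p$ and $\tau v/\ep$, shows that these velocities lie in $C$ for large $s$. The
curve ends at $n\exp(m\tau v)$, and an arc with velocity $v$ continues it to
$g$.
\end{proof}

\end{document}
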